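\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\fN}{\widehat f_N}
\newcommand{\FR}{\widehat F_R}
\newcommand{\seeapp}[1]{\noindent\textit{Proof:} See Appendix~#1.\par\smallskip}

\title{\bf Function Approximation with Randomly Initialized\\
Neural Networks by Nearest Neighbor Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with one hidden layer can be imitated by a wide network whose hidden
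parameters are drawn at random. Lekang and Lamperski quantified this for bounded
and Lipschitz activations, bounding the error and every output coefficient
independently of the width of the original network. Their proof mollifies that
network into an integral, estimates the integral by importance sampling, and
establishes concentration in $L_2$. This paper gives a simpler proof of the same
theorem, with the same constants. Each neuron is replaced by the average of its $k$
nearest sampled neurons, and Markov's inequality shows that the neurons with distant
neighbors carry little weight. The resulting estimate holds at all inputs at once,
which is the form needed in model reference adaptive control.
\end{abstract}

\section{Introduction}

Adaptive controllers often model an unknown nonlinearity as a linear combination of
fixed neurons and adapt only the coefficients \cite{LW}. The theorems of
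\cite{Barron} and \cite{Breiman} guarantee that good neurons exist, but a designer
who does not know the nonlinearity cannot locate them. It is natural to draw the
neurons at random and ask how much accuracy is lost.

In \cite[Theorem~2]{LL}, Lekang and Lamperski answer this question for any bounded
or Lipschitz activation. They smooth a given network into an integral over parameter
space and form an unbiased estimate of that integral. Following
\cite[Lemma~4]{RR}, they then bound the variance of the estimate in $L_2$, check a
bounded differences condition, and apply McDiarmid's inequality. We know of no other
proof of their theorem. Integral representations are also the basis of the random
ReLU bounds in \cite{GGO} and \cite{LL2}, and of the universality results in
\cite{SGT}.

Another line of work matches each target neuron with one sampled neuron that happens
to lie near it. In \cite[Theorem~2.4.5]{HHD}, this gives a universal approximation
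theorem for random networks. In \cite{Williams}, it is applied to networks in which
only the biases are learned, and in \cite{Darges}, to sampling distributions with
dense support. These arguments do not give the theorem of \cite{LL}. They require
every target neuron to be matched, so their estimates involve the target width, and
their coefficients do not shrink as more neurons are sampled.

The contribution of this paper is a proof of \cite[Theorem~2]{LL} by matching, with
two changes. We share each coefficient among many neighbors, which makes the new
coefficients small. We also let some matches fail and bound only their total weight,
which removes the target width. The device behind the second change, a binomial tail
bound followed by Markov's inequality for an average over query points, is used by
Chaudhuri and Dasgupta for nearest neighbor classification
\cite[proof of Theorem~1]{CD}. Our proof needs no mollifier, integral
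representation, variance bound, or McDiarmid inequality. Its only probabilistic tool
is Markov's inequality, and it relies on no result of the papers above.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:background} describes
the setting. Section~\ref{sec:nn} constructs the nearest neighbor approximation, and
Section~\ref{sec:random} applies it to random samples to obtain the theorem.
Section~\ref{sec:application} treats the supremum norm and adaptive control, and
Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Notation}\label{sec:notation}

We write $[k]=\{1,\dots,k\}$, and use $\Prob$, $\E$, and $\Ind$ for probability,
expectation, and indicators. The Euclidean norm is $\|\cdot\|$, and logarithms are
natural. For $x\in\R^n$, where $n\ge1$, we put $X=[x^\top\ 1]^\top$. Inputs range
over a bounded set $\Bc\subset\R^n$ with its uniform probability measure. The
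corresponding $L_2$ norm is $\|\cdot\|_\Bc$, and $E_\Bc$ is the $L_2$ norm of the
function $x\mapsto\|X\|$.

\section{Background on Base and Random Approximations}\label{sec:background}

The setting is that of \cite{LL}. Fix an activation $\sigma:\R\to\R$ that is
continuous almost everywhere, and a bounded parameter set $\Upsilon\subset\R^{n+1}$.
A \emph{base approximation} is a network
\begin{equation}\label{eq:base}
\fN(x)=\sum_{i=1}^N\theta_i\,\sigma(\gamma_i^\top X),
\qquad \gamma_i\in\Upsilon,\qquad \sum_{i=1}^N|\theta_i|\le S_N .
\end{equation}
For $\lambda>0$, the \emph{expanded set} $\Upsilon_\lambda$ is a bounded set that
contains the cube $\gamma+(-\frac1\lambda,\frac1\lambda)^{n+1}$ for every
$\gamma\in\Upsilon$. We denote the cube centered at $\gamma_i$ by $C_i$. A
\emph{random approximation} is a network
\begin{equation}\label{eq:random}
\FR(x)=\sum_{j=1}^R\vartheta_j\,\sigma(\xi_j^\top X),
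\end{equation}
where $\xi_1,\dots,\xi_R$ are independent samples from a probability density
$P_\lambda$ on $\Upsilon_\lambda$. The coefficients $\vartheta_j$ may depend on the
samples and on $\fN$.

\begin{assumption}\label{as:sigma}
There is a constant $D_\sigma>0$ or $L_\sigma>0$ such that one of
\[
\text{i)}\quad|\sigma(u)-\sigma(v)|\le D_\sigma,
\qquad\qquad
\text{ii)}\quad|\sigma(u)-\sigma(v)|\le L_\sigma|u-v|
\]
holds for all $u,v$ in $\{\gamma^\top X:\gamma\in\Upsilon_\lambda,\ x\in\Bc\}$.
\end{assumption}

Throughout, labels i) and ii) refer to these two cases. The assumption is printed in
\cite{LL} with $\Upsilon$ in place of $\Upsilon_\lambda$, but the proofs there apply
it on $\Upsilon_\lambda$. Remark~\ref{rem:domain} shows that the theorem is false if
it is imposed only on $\Upsilon$.

The bounds involve the constants
\[
p=\inf_{\gamma\in\Upsilon_\lambda}P_\lambda(\gamma),\qquad
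\Delta=\operatorname{diam}\Upsilon_\lambda,\qquad
\Gamma=\sup_{\gamma\in\Upsilon_\lambda}\|\gamma\|,
\]
which are called $P_{\lambda\min}$, $D_{\Upsilon\lambda}$, and $\gamma_{\lambda\max}$
in \cite{LL}. We assume $p>0$, since the bounds are otherwise vacuous, and set
\begin{equation}\label{eq:M}
M=\frac1p\Big(\frac{\eta\lambda}{e}\Big)^{n+1},
\qquad
\frac1\eta=\int_{-1}^1\exp\Big(\frac{-1}{1-y^2}\Big)\,dy .
\end{equation}
The number $\eta$ normalizes the mollifier of \cite{LL}. We keep it only in order to
reproduce the constants of that paper.

\section{Nearest Neighbor Approximations}\label{sec:nn}

This section is deterministic, and $\xi_1,\dots,\xi_R$ may be any points of
$\Upsilon_\lambda$.

\subsection{Sharing Coefficients Among Neighbors}

Fix $k\in[R]$. For each $i\in[N]$, let $J_i\subseteq[R]$ index the $k$ points nearest
to $\gamma_i$, with ties going to smaller indices, and put
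$r_i=\max_{j\in J_i}\|\gamma_i-\xi_j\|$. Dividing each $\theta_i$ equally among these
$k$ neighbors gives the coefficients
\begin{equation}\label{eq:coef}
\vartheta_j=\frac1k\sum_{i=1}^N\theta_i\,\Ind\{j\in J_i\}.
\end{equation}
The sets $J_i$ are allowed to overlap.

\subsection{Pointwise Error Bound}

\begin{theorem}\label{thm:nn}
Under Assumption~\ref{as:sigma}, the network \eqref{eq:random} with coefficients
\eqref{eq:coef} has $|\vartheta_j|\le\frac1k\sum_i|\theta_i|$ for all $j\in[R]$, and
at every $x\in\Bc$ it satisfies
\[
\text{i)}\quad|\fN(x)-\FR(x)|\le S_ND_\sigma,
\qquad\qquad
\text{ii)}\quad|\fN(x)-\FR(x)|\le L_\sigma\|X\|\sum_{i=1}^N|\theta_i|\,r_i .
\]
\end{theorem}
\seeapp{II}

\section{Randomly Initialized Approximations}\label{sec:random}

We now draw the points from $P_\lambda$. By Theorem~\ref{thm:nn}, the only random
quantity left to control is the scalar $\sum_i|\theta_i|r_i$.

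\subsection{Distances to Randomly Sampled Neighbors}

\begin{lemma}\label{lem:radii}
We have $M\ge9/4$, so that $k=\lceil R/M\rceil$ belongs to $[R]$. For this $k$ and
any $\nu\in(0,1)$, with probability greater than $1-\nu$,
\begin{equation}\label{eq:radii}
\sum_{i=1}^N|\theta_i|\,r_i\le S_N\Big(\frac{\sqrt{n+1}}{\lambda}+\Delta\tau\Big),
\qquad\text{where}\quad
\tau=\min\Big\{1,\ \frac1\nu\,e^{-2R/(5M)}\Big\}.
\end{equation}
\end{lemma}
\seeapp{III}

\noindent\textit{Proof Sketch:} The cube $C_i$ receives at least $9R/(4M)$ samples on
average, so it is exponentially unlikely to receive fewer than $k$. Markov's
inequality then bounds the total weight of the neurons for which this happens. All
other neurons have $r_i\le\sqrt{n+1}/\lambda$.

\subsection{Main Result}

\begin{theorem}[{\cite[Theorem~2]{LL}}]\label{thm:main}
Let $\check f$ be a continuous target function on $\Bc$ minus an affine function.
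Suppose that a base approximation \eqref{eq:base} satisfies
$\|\check f-\fN\|_\Bc\le\varepsilon_N$. Fix $\lambda>0$, an integer $R\ge1$, and
$\nu\in(0,1)$, and let Assumption~\ref{as:sigma} hold. With probability greater than
$1-\nu$, the samples admit coefficients with
\begin{equation}\label{eq:coefbound}
|\vartheta_j|\le\frac MR\sum_{i=1}^N|\theta_i|\qquad\text{for all }j\in[R]
\end{equation}
for which the random approximation \eqref{eq:random} satisfies
\begin{align*}
\text{i)}\quad&\|\check f-\FR\|_\Bc\le\varepsilon_N
 +S_ND_\sigma\Big(1+\frac{M}{\sqrt R}\,\kappa_D\Big),\\
\text{ii)}\quad&\|\check f-\FR\|_\Bc\le\varepsilon_N
 +S_NL_\sigma\Big(\frac{\sqrt{n+1}}{\lambda}\,E_\Bc+\frac{M}{\sqrt R}\,\kappa_L\Big),
\end{align*}
where
\begin{align*}
\kappa_D&=1+\frac{|\sigma(0)|}{D_\sigma}
 +\Big(3+\frac{2|\sigma(0)|}{D_\sigma}\Big)\sqrt{\tfrac12\log\tfrac1\nu},\\
\kappa_L&=\Gamma E_\Bc+\frac{|\sigma(0)|}{L_\sigma}
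 +\Big((\Delta+2\Gamma)E_\Bc+\frac{2|\sigma(0)|}{L_\sigma}\Big)
 \sqrt{\tfrac12\log\tfrac1\nu}.
\end{align*}
\end{theorem}
\seeapp{IV}

\noindent\textit{Proof Sketch:} Use \eqref{eq:coef} with $k=\lceil R/M\rceil$.
Theorem~\ref{thm:nn} gives \eqref{eq:coefbound} and i) for every draw. For ii),
substitute \eqref{eq:radii} into Theorem~\ref{thm:nn} and weaken the exponential
bound $\tau$ to a multiple of $1/\sqrt R$.

\medskip
These are exactly the constants of \cite{LL}. In the notation used there, the right
side of \eqref{eq:coefbound} is $g_{\lambda\max}/(P_{\lambda\min}R)$, while
$M\kappa_D=\lambda^{n+1}K_{\mathcal D_\sigma}(\nu)$ and
$M\kappa_L=\lambda^{n+1}K_{\mathcal L_\sigma}(\nu)$.

\begin{remark}
The statement in \cite{LL} also recalls Theorem~1 of that paper, which concerns the
mollified network $\widehat f_{\lambda,N}$. We do not use it, but it follows by the
same averaging. That network replaces each $\sigma(\gamma_i^\top X)$ by the mean of
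$\sigma(\gamma^\top X)$ under a probability density on $C_i$. For $\gamma\in C_i$,
the two values differ by at most $D_\sigma$ or $L_\sigma\|X\|\sqrt{n+1}/\lambda$.
Averaging, summing with weights $|\theta_i|$, and taking norms bounds
$\|\fN-\widehat f_{\lambda,N}\|_\Bc$ by $S_ND_\sigma$ or
$S_NL_\sigma E_\Bc\sqrt{n+1}/\lambda$, which is that theorem.
\end{remark}

\begin{remark}\label{rem:domain}
To see why Assumption~\ref{as:sigma} must refer to $\Upsilon_\lambda$, take
$\Bc=[0,1]$, $\Upsilon=\{(1,1)\}$, $\sigma(u)=\Ind\{u\ge1\}$, and
$\check f=\widehat f_1=1$. Let $\lambda=R=1$ and sample uniformly from $[0,2]^2$. The
activation is constant on the inputs generated by $\Upsilon$, and $\sigma(0)=0$. An
assumption on $\Upsilon$ alone would therefore allow both error bounds to be
arbitrarily small. But with probability $1/8$ the sample $(w,b)$ has $w+b<1$. Its
neuron then vanishes on $\Bc$, and the error is $1$ whatever the coefficient.
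\end{remark}

\section{Application}\label{sec:application}

This section records a consequence of the pointwise estimate. It is not needed for
Theorem~\ref{thm:main}.

\subsection{Error Bound in the Supremum Norm}

\begin{lemma}\label{lem:sup}
Suppose that case ii) of Assumption~\ref{as:sigma} holds, and that $\|x\|\le\rho$ and
$|\check f(x)-\fN(x)|\le\varepsilon_N$ for all $x\in\Bc$. If $\nu\in(0,1)$ and
$R\ge\frac{5M}{2}\log\frac{\lambda\Delta}{\nu\sqrt{n+1}}$, then with probability
greater than $1-\nu$ the coefficients \eqref{eq:coef} with $k=\lceil R/M\rceil$ give
\begin{equation}\label{eq:sup}
\sup_{x\in\Bc}|\check f(x)-\FR(x)|\le
\varepsilon_N+\frac{2S_NL_\sigma\sqrt{(n+1)(1+\rho^2)}}{\lambda}.
\end{equation}
\end{lemma}
\seeapp{V}

For uniform sampling on the expansion of a fixed box, $M$ has order $\lambda^{n+1}$
as $\lambda\to\infty$. Thus $O(\lambda^{n+1}\log(\lambda/\nu))$ neurons suffice for
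an error of $\varepsilon_N+O(1/\lambda)$. The bound of Theorem~\ref{thm:main} reaches
this accuracy in $L_2$ only when $R$ has order $\lambda^{2n+4}$.

\subsection{Application to Model Reference Adaptive Control}

The controller of \cite[Chapter~12]{LW}, as used in \cite{LL}, treats plants
$\dot x_t=Ax_t+B(u_t+f(x_t))$ with unknown $f:\R^n\to\R^\ell$. Its approximation
hypothesis is that $\|f(x)-\Theta^\top\Psi(x)\|\le\bar\varepsilon$ on a ball $\Bc$,
for a known vector function $\Psi$ and some matrix $\Theta$. Let $\Psi(x)$ list the
entries of $X$ and the $R$ sampled neurons. Suppose that each component of $f$, after
an affine shift, meets the hypotheses of Lemma~\ref{lem:sup} with $\nu/\ell$ in place
of $\nu$. By a union bound, the approximation hypothesis then holds with probability
greater than $1-\nu$, with $\bar\varepsilon$ equal to $\sqrt\ell$ times the right
side of \eqref{eq:sup}.

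\section{Conclusion and Future Directions}\label{sec:conclusion}

We have derived the approximation theorem of Lekang and Lamperski by averaging over
nearest neighbors and counting samples in cubes. The argument also gives a uniform
estimate whose sampling term decays exponentially in $R$.

Two directions remain. 1) The bound in case i) does not fall below $S_ND_\sigma$. For
step activations, an $L_2$ modulus of continuity in the parameter could take the
place of the Lipschitz condition. 2) Equal sharing among neighbors does not exploit
higher smoothness of $\sigma$, and signed weights that reproduce polynomials might
give faster rates.

\section*{Appendix I: Useful Relations}

Markov's inequality states that $\Prob[Y\ge a]\le\E[Y]/a$ for $Y\ge0$ and $a>0$.

Two facts from calculus serve to match the constants of \cite{LL}. Since
$e^{1-z}\le1/z$ for $z>0$,
\begin{equation}\label{eq:eta}
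\frac e\eta=\int_{-1}^1\exp\Big(1-\frac1{1-y^2}\Big)dy
\le\int_{-1}^1(1-y^2)\,dy=\frac43 .
\end{equation}
Since $se^{-0.9s^2}$ is largest at $s=1/\sqrt{1.8}$,
\begin{equation}\label{eq:max}
se^{-0.9s^2}\le(1.8e)^{-1/2}<\tfrac12\qquad\text{for all }s\ge0 .
\end{equation}

\section*{Appendix II: Proof of Theorem~\ref{thm:nn}}

The coefficient bound is immediate from \eqref{eq:coef}. Each $J_i$ has $k$ elements,
so
\[
\fN(x)-\FR(x)=\sum_{i=1}^N\theta_i\cdot\frac1k\sum_{j\in J_i}
\Big(\sigma(\gamma_i^\top X)-\sigma(\xi_j^\top X)\Big).
\]
Each difference has absolute value at most $D_\sigma$ in case i), and at most
$L_\sigma|(\gamma_i-\xi_j)^\top X|\le L_\sigma r_i\|X\|$ in case ii). The triangle
inequality gives both bounds.\hfill$\blacksquare$

\section*{Appendix III: Proof of Lemma~\ref{lem:radii}}

By \eqref{eq:M}, \eqref{eq:eta}, and $n\ge1$, a sample falls in the cube $C_i$ with
probability
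\[
q_i\ \ge\ p\Big(\frac2\lambda\Big)^{n+1}
=\frac1M\Big(\frac{2\eta}{e}\Big)^{n+1}\ \ge\ \frac{9}{4M}.
\]
As $q_i\le1$, this proves $M\ge9/4$.

Let $Z_i$ be the number of samples in $C_i$, and let
$W=\sum_i|\theta_i|\,\Ind\{Z_i<k\}$. If $Z_i\ge k$, then at least $k$ samples lie
within distance $\sqrt{n+1}/\lambda$ of $\gamma_i$, so $r_i\le\sqrt{n+1}/\lambda$. In
any case $r_i\le\Delta$. Hence
\[
\sum_{i=1}^N|\theta_i|\,r_i\le S_N\frac{\sqrt{n+1}}{\lambda}+\Delta W,
\]
and it remains to show that $W\le S_N\tau$ with probability greater than $1-\nu$.
This is trivial if $S_N=0$, so assume $S_N>0$.

The count $Z_i$ is binomial with parameters $R$ and $q_i$. It is an integer, so
$Z_i<k$ means $Z_i<R/M$. Markov's inequality for $2^{-Z_i}$ (Chernoff's method) gives
\[
\Prob[Z_i<k]\le2^{R/M}\,\E\big[2^{-Z_i}\big]
=2^{R/M}\Big(1-\frac{q_i}2\Big)^R
\le e^{(\log2-9/8)R/M}<e^{-2R/(5M)}.
\]
By linearity, $\E[W]<S_Ne^{-2R/(5M)}$. Markov's inequality for $W$ now gives
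$\Prob[W\ge S_Ne^{-2R/(5M)}/\nu]<\nu$. Since $W\le S_N$ always holds, the claim
follows.\hfill$\blacksquare$

\section*{Appendix IV: Proof of Theorem~\ref{thm:main}}

Choose the coefficients \eqref{eq:coef} with $k=\lceil R/M\rceil$. Since
$1/k\le M/R$, Theorem~\ref{thm:nn} gives \eqref{eq:coefbound}. In case i), it also
gives $\|\check f-\FR\|_\Bc\le\varepsilon_N+S_ND_\sigma$ for every draw, which implies
the stated bound.

In case ii), Theorem~\ref{thm:nn} and Lemma~\ref{lem:radii} give, with probability
greater than $1-\nu$,
\[
\|\check f-\FR\|_\Bc\le\varepsilon_N
+S_NL_\sigma\Big(\frac{\sqrt{n+1}}{\lambda}\,E_\Bc+\Delta\tau E_\Bc\Big).
\]
It remains to check that $\Delta\tau E_\Bc\le M\kappa_L/\sqrt R$. Put $u=\sqrt R/M$
and $t=\sqrt{2\log(1/\nu)}$. From $M\ge9/4$ we get
$2R/(5M)=\frac25Mu^2\ge0.9u^2$, so $\tau\le\min\{1,e^{t^2/2-0.9u^2}\}$. If $u\le t$,
then $u\tau\le t$. Otherwise $u=t+s$ with $s>0$ and $u^2\ge t^2+s^2$, so
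\eqref{eq:max} gives $u\tau\le(t+s)e^{-0.9s^2}\le t+\frac12$. In either case, using
$\Delta\le2\Gamma$,
\[
\Delta\tau E_\Bc\le\frac{M}{\sqrt R}\Big(\frac\Delta2+\Delta t\Big)E_\Bc
\le\frac{M}{\sqrt R}\Big(\Gamma+(\Delta+2\Gamma)\frac t2\Big)E_\Bc
\le\frac{M}{\sqrt R}\,\kappa_L,
\]
because $t/2=\sqrt{\frac12\log\frac1\nu}$.\hfill$\blacksquare$

\section*{Appendix V: Proof of Lemma~\ref{lem:sup}}

The condition on $R$ makes $\Delta\tau\le\sqrt{n+1}/\lambda$. On the event
\eqref{eq:radii} we therefore have
$\sum_i|\theta_i|r_i\le2S_N\sqrt{n+1}/\lambda$. Apply case ii) of
Theorem~\ref{thm:nn} with $\|X\|\le\sqrt{1+\rho^2}$, and add
$\varepsilon_N$.\hfill$\blacksquare$

\end{document}
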